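# Strong convergence of the inertial subgradient extragradient method with capped step sizes and non-summable step size increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial subgradient extragradient method with anchor weights $\delta_n$ is known to converge strongly when its self-adaptive step size is allowed summable increments $\varphi_n$. We remove the summability assumption for solvable variational inequalities with a Lipschitz pseudomonotone operator on a real Hilbert space. The step size is capped by an arbitrary constant, which is no restriction in the summable case. No line search is used and no iteration is rejected.

If the operator is sequentially weakly continuous, the iterates converge strongly to the minimum-norm solution whenever $\varphi_n$ is $o(\delta_n)$ plus a summable term. Every sequence $\varphi_n\to0$ is admissible if the operator is monotone, or is a monotone operator times a scalar function bounded between positive constants. The same holds if the feasible set is compact and either the solution is unique or all solutions satisfy a regularity condition. Examples on the real line show that convergence can fail for pseudomonotone operators whenever $\liminf\varphi_n/\delta_n>0$, and for monotone operators whenever $\liminf\varphi_n>0$. A third example shows that the cap is needed in the pseudomonotone case.

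**Keywords:** Variational inequalities, subgradient extragradient method, non-monotone step size, strong convergence, pseudomonotone mapping

**2020 MSC:** 65K15, 47H05, 47J20, 47J25

## 1 Introduction

Let $\mathcal A$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal T:\mathcal E\to\mathcal E$. We study the problem

$$\text{find } p\in\mathcal A \text{ such that } \langle \mathcal Tp,y-p\rangle\ge0\quad\forall y\in\mathcal A. \tag{VIP}$$

The usual conditions are the following.

- **(T1)** The solution set $\Phi$ is nonempty.
- **(T2)** $\mathcal T$ is pseudomonotone on $\mathcal A$: for $x,y\in\mathcal A$, $\langle\mathcal Tx,y-x\rangle\ge0$ implies $\langle\mathcal Ty,y-x\rangle\ge0$.
- **(T3)** $\mathcal T$ is Lipschitz continuous on $\mathcal E$ with a constant $L>0$.
- **(T4)** $\mathcal T$ is sequentially weakly continuous.

One of our results uses, in place of (T4), a condition that every monotone operator satisfies.

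- **(T5)** On $\mathcal A$ we have $\mathcal Tx=g(x)\mathcal Sx$, where $\mathcal S$ is monotone and the scalar function $g$ lies between two positive constants.

Censor, Gibali and Reich [4] replaced the second projection of Korpelevich's extragradient method [9] by a projection onto a half-space. From a point $w_n$, with step size $\zeta_n$, their method computes

$$y_n=P_{\mathcal A}(w_n-\zeta_n\mathcal Tw_n),\qquad u_{n+1}=P_{\mathcal E_n}(w_n-\zeta_n\mathcal Ty_n), \tag{1.1}$$

where $\mathcal E_n=\{z:\langle w_n-\zeta_n\mathcal Tw_n-y_n,z-y_n\rangle\le0\}$. Halpern's anchoring [6] makes this method strongly convergent [10].

Yang, Liu and Liu [20] avoided knowledge of $L$ by using nonincreasing step sizes. Liu and Yang [11] allowed summable increases; see also [18]. The rule considered here is

$$\zeta_{n+1}=\min\{\zeta_n+\varphi_n,\xi_n\},\qquad 
\xi_n=\frac{\mu\|w_n-y_n\|^2+\mu\|u_{n+1}-y_n\|^2}{2\langle\mathcal Tw_n-\mathcal Ty_n,u_{n+1}-y_n\rangle}, \tag{1.2}$$

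with $\xi_n=+\infty$ if the denominator is not positive. Wairojjana, Muangchoo and Pakkaranang [19, Theorem 3.3] combined (1.1) and (1.2) with inertia and anchor weights $\delta_n$. They proved strong convergence to $P_\Phi(0)$ under (T1)–(T4) and $\sum\varphi_n<\infty$. They state (T3) on $\mathcal A$, but their proof uses it on $\mathcal E$, since $w_n$ may be infeasible.

Summability forces $\{\zeta_n\}$ to converge, so that eventually no step (1.1) increases the distance to a solution. It also makes a late reduction of the step size almost permanent, because $\zeta_n\le\zeta_m+\sum_{k\ge m}\varphi_k$ for $n\ge m$.

Backtracking [8] avoids this by discarding trial steps, at the cost of extra evaluations. Malitsky's golden ratio algorithm [12] permits geometric growth of the step size by using a different iteration. Other adaptive methods appear in [13, 14, 15] for monotone problems and in [5] under a quasi-sharpness condition. To our knowledge, these works do not answer the following question.

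> *How large may the increments in (1.2) be if every iteration is accepted and strong convergence to the minimum-norm solution is to be kept?*

We answer it for step sizes capped by an arbitrary constant. Under (T1)–(T3), Theorem 3.7 and Section 4 give the following.

| Additional hypothesis | Strong convergence if | A divergent example exists if |
|---|---|---|
| (T4) | $\varphi_n=o(\delta_n)$ plus a summable term | $\liminf\varphi_n/\delta_n>0$ |
| (T5), for example $\mathcal T$ monotone | $\varphi_n\to0$ | $\liminf\varphi_n>0$ |
| $\mathcal A$ compact, and a unique solution or only regular solutions | $\varphi_n\to0$ | not studied |

Regular solutions are defined before Lemma 3.6. The first row contains [19, Theorem 3.3]. In each of these convergence results, non-summable increments give an eventual lower bound on the step size in terms of the Lipschitz constant near the limit, in place of the global one.

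The difficulty is that steps which increase the distance to the solution may now occur infinitely often. In the first row the anchor compensates for them. In the other two rows we show, except in the simpler case of a unique solution, that each increase is outweighed by the decrease in the preceding iterations. This rests on a comparison with an exact proximal sequence (Lemmas 3.4 and 3.5).

Section 2 collects auxiliary facts. Section 3 contains the algorithm and its analysis. Section 4 gives the three examples.

## 2 Preliminaries

Let $N_{\mathcal A}$ be the normal cone of $\mathcal A$ and put $\mathcal F=\mathcal T+N_{\mathcal A}$. Thus $v\in\mathcal F(y)$ means that $y\in\mathcal A$ and

$$\langle\mathcal Ty,z-y\rangle\ge\langle v,z-y\rangle\quad\forall z\in\mathcal A. \tag{2.1}$$

In particular, $p\in\Phi$ if and only if $0\in\mathcal F(p)$.

**Lemma 2.1** ([1]). The projection $P_{\mathcal C}$ onto a nonempty closed convex set $\mathcal C$ is nonexpansive, and $y=P_{\mathcal C}x$ if and only if $x-y\in N_{\mathcal C}(y)$.

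**Lemma 2.2** (Minty's lemma, see [17]). Under (T2) and (T3), a point $p\in\mathcal A$ belongs to $\Phi$ if and only if $\langle\mathcal Ty,y-p\rangle\ge0$ for all $y\in\mathcal A$. Hence $\Phi$ is closed and convex.

**Lemma 2.3** ([1, Theorems 20.21 and 21.1]). Every monotone subset of $\mathcal E\times\mathcal E$ lies in the graph of a maximal monotone operator $\mathcal M$. For such an operator, $I+\lambda\mathcal M$ is surjective for every $\lambda>0$.

We also need a version of the standard demiclosedness argument.

**Lemma 2.4.** Assume (T2), (T3), and one of the following: (T4), (T5), or compactness of $\mathcal A$. If $v_k\in\mathcal F(y_k)$, $v_k\to0$ and $y_k\rightharpoonup p$, then $p\in\Phi$.

*Proof.* We have $p\in\mathcal A$. By (2.1), $\liminf\langle\mathcal Ty_k,z-y_k\rangle\ge0$ for each $z\in\mathcal A$. If $\mathcal A$ is compact, then $y_k\to p$ and the claim follows. Under (T5),
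$$\langle\mathcal Sz,z-y_k\rangle\ge\langle\mathcal Sy_k,z-y_k\rangle\ge\langle v_k,z-y_k\rangle/g(y_k)\to0,$$
and Lemma 2.2 applies.

Under (T4), suppose that $\langle\mathcal Tp,z-p\rangle=-\beta<0$ for some $z\in\mathcal A$. For $t\in(0,1)$ and $z_t=p+t(z-p)$,
$$\liminf\langle\mathcal Ty_k,z_t-y_k\rangle\ge(1-t)\beta>0.$$
By (T2), $\langle\mathcal Tz_t,z_t-y_k\rangle\ge0$ for large $k$. Hence $\langle\mathcal Tz_t,z-p\rangle\ge0$, and letting $t\to0$ gives a contradiction. $\square$

## 3 Main Results

**Algorithm 1**

**Step 0.** Choose $u_{-1},u_0\in\mathcal E$, $\alpha>0$, $\mu\in(0,1)$ and $0<\zeta_0\le\bar\zeta<\infty$. Choose $\delta_n\in(0,1)$ and $\epsilon_n>0$ with
$$\delta_n\to0,\qquad\sum\delta_n=\infty,\qquad\epsilon_n/\delta_n\to0.$$

**Step 1.** Choose $\alpha_n\in[0,\alpha]$ with $\alpha_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put
$$w_n=(1-\delta_n)\big[u_n+\alpha_n(u_n-u_{n-1})\big].$$

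**Step 2.** Compute $y_n$ and $u_{n+1}$ by (1.1).

**Step 3.** Choose $\varphi_n\ge0$. With $\xi_n$ as in (1.2), put
$$\zeta_{n+1}=\min\{\zeta_n+\varphi_n,\ \xi_n,\ \bar\zeta\}. \tag{3.1}$$
Increase $n$ by one and return to Step 1.

The cap $\bar\zeta$ need not be related to $L$. If $\sum\varphi_n<\infty$ and $\bar\zeta=\zeta_0+\sum\varphi_n$, the cap has no effect and we recover the iteration of [19]. We omit its stopping test $w_n=y_n$, which may return a solution other than $P_\Phi(0)$. The increments may depend on the iterates, so multiplicative growth of the step size is also covered.

Throughout this section we assume (T1)–(T3) and write
$$\omega^*=P_\Phi(0),\quad a_n=\|u_n-\omega^*\|^2,\quad \ell_n=\|w_n-y_n\|,\quad\kappa_n=\|w_n-u_n\|,\quad v_n=\frac{w_n-u_{n+1}}{\zeta_n}.$$
We call an index $n$ a *drop* if $\zeta_{n+1}<\frac{2\mu}{1+\mu}\zeta_n$. Let $\chi_n=1$ if $n$ is a drop and $\chi_n=0$ otherwise, and let $D(m,n)=\sum_{k=m}^{n-1}\chi_k$. We use the constants
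$$\underline\zeta=\min\Big\{\zeta_0,\frac\mu L\Big\},\quad\theta=\frac{1-\mu}{1+\mu}\underline\zeta,\quad B=\Big\lceil\frac{2\bar\zeta}\theta\Big\rceil,\quad\sigma=\sqrt{\frac{1+\mu}{3-\mu}},\quad\nu=1-\sigma^2>0,\quad K=(\bar\zeta L)^2.$$

**Lemma 3.1.** We have $\underline\zeta\le\zeta_n\le\bar\zeta$, and for $m\le n$,
$$\theta D(m,n)\le\bar\zeta+\sum_{k=m}^{n-1}(\zeta_{k+1}-\zeta_k)_+\le\bar\zeta+\sum_{k=m}^{n-1}\varphi_k. \tag{3.2}$$
If $\varphi_n\to0$, then for each $J$, every sufficiently late block of $J$ consecutive indices contains at most $B$ drops.

*Proof.* The Cauchy–Schwarz and arithmetic–geometric mean inequalities show that, for $L'>0$,
$$\|\mathcal Tw_n-\mathcal Ty_n\|\le L'\ell_n\quad\Longrightarrow\quad\xi_n\ge\mu/L'. \tag{3.3}$$
The bounds on $\zeta_n$ follow by induction. Each drop lowers the step size by more than $\theta$. Between $m$ and $n$, the total decrease exceeds the total increase by $\zeta_m-\zeta_n\le\bar\zeta$. This gives (3.2). The last assertion holds as soon as the increments in the block sum to at most $\bar\zeta$. $\square$

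The next lemma shows that an iteration which is not a drop is a proximal step with relative error, in the sense of Solodov and Svaiter [16].

**Lemma 3.2.** There is a constant $C$ such that the following hold for all $n$.

1. $v_n\in\mathcal F(y_n)$.
2. $\|u_{n+1}-y_n\|\le\bar\zeta L\ell_n$. If $n$ is not a drop, then $\|u_{n+1}-y_n\|\le\sigma\ell_n$.
3. $\|u_{n+1}-p\|^2\le\|w_n-p\|^2-\nu\ell_n^2+K\chi_n\ell_n^2$ for every $p\in\Phi$.
4. $\|v_n\|\le C\ell_n$, $\ \ell_n\le C\operatorname{dist}(w_n,\Phi)$, and $\ell_{n+1}\le C(\ell_n+\kappa_{n+1})$.

*Proof.* (1) Projection onto $\mathcal E_n$ subtracts a nonnegative multiple of $w_n-\zeta_n\mathcal Tw_n-y_n$, and this vector lies in $N_{\mathcal A}(y_n)$.

(2) Since $y_n,u_{n+1}\in\mathcal E_n$,
$$\langle w_n-\zeta_n\mathcal Ty_n-u_{n+1},y_n-u_{n+1}\rangle\le0,\qquad\langle w_n-\zeta_n\mathcal Tw_n-y_n,u_{n+1}-y_n\rangle\le0.$$
Adding these and using $\zeta_{n+1}\le\xi_n$, we get
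$$\|u_{n+1}-y_n\|^2\le\zeta_n\langle\mathcal Tw_n-\mathcal Ty_n,u_{n+1}-y_n\rangle\le\frac{\mu\zeta_n}{2\zeta_{n+1}}\big(\ell_n^2+\|u_{n+1}-y_n\|^2\big).$$
The first inequality and (T3) give the first claim. If $n$ is not a drop, then $\mu\zeta_n/(2\zeta_{n+1})\le(1+\mu)/4$, which gives the second.

(3) We have the identity
$$\|u_{n+1}-p\|^2=\|w_n-p\|^2-\ell_n^2+\|u_{n+1}-y_n\|^2-2\zeta_n\langle v_n,y_n-p\rangle.$$
By (2.1) and Lemma 2.2, $\langle v_n,y_n-p\rangle\ge\langle\mathcal Ty_n,y_n-p\rangle\ge0$. Now apply (2).

(4) By (2), $\|v_n\|\le(1+\bar\zeta L)\ell_n/\underline\zeta$. If $v\in\mathcal F(y)$, then $y=P_{\mathcal A}(y-\zeta_k\mathcal Ty+\zeta_kv)$ for every $k$. Nonexpansiveness therefore gives
$$\ell_k\le(2+\bar\zeta L)\|w_k-y\|+\bar\zeta\|v\|.$$
Apply this first with $k=n$ and $(y,v)=(P_\Phi w_n,0)$. Then apply it with $k=n+1$ and $(y,v)=(y_n,v_n)$, noting that $\|w_{n+1}-y_n\|\le\kappa_{n+1}+\bar\zeta L\ell_n$. $\square$

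We estimate the anchor term through $\|\omega^*\|^2-\|w_n\|^2$, as is customary in Tikhonov regularization; see [2, Lemma 1.1].

**Lemma 3.3.** Under the hypotheses of Lemma 2.4, there are numbers $\beta_n\ge0$ with $\beta_n\to0$ such that, for all large $n$,
$$a_{n+1}\le\Big(1-\frac{\delta_n}4\Big)a_n+\delta_n\beta_n-\frac\nu2\ell_n^2-\frac{\kappa_n^2}{\sqrt{\delta_n}}+K\chi_n\ell_n^2. \tag{3.4}$$

*Proof.* Put $z_n=u_n+\alpha_n(u_n-u_{n-1})$. Young's inequality gives $\|z_n-\omega^*\|^2\le(1+\delta_n/2)a_n+3\epsilon_n^2/\delta_n$. Hence
$$\begin{aligned}\|w_n-\omega^*\|^2&=(1-\delta_n)\|z_n-\omega^*\|^2+\delta_n\|\omega^*\|^2-\delta_n(1-\delta_n)\|z_n\|^2\\&\le\Big(1-\frac{\delta_n}2\Big)a_n+\frac{3\epsilon_n^2}{\delta_n}+\delta_n\big(\|\omega^*\|^2-\|w_n\|^2\big).\end{aligned}$$

We claim that
$$\limsup_{n\to\infty}\Big(\|\omega^*\|^2-\|w_n\|^2-\frac{\nu\ell_n^2}{2\delta_n}\Big)\le0.$$
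Otherwise the expression is at least some $\beta>0$ along a subsequence. Along it, $\|w_n\|^2\le\|\omega^*\|^2-\beta$ and $\ell_n\to0$, so $v_n\to0$. By Lemma 2.4, a weak cluster point of this subsequence of $\{w_n\}$ lies in $\Phi$. Its norm is less than $\|\omega^*\|$, which is impossible.

Finally, $\kappa_n\le\epsilon_n+\delta_n\|u_n\|$, so $\kappa_n^2\le C'\delta_n^2(1+a_n)$ for a constant $C'$. Thus $\kappa_n^2/\sqrt{\delta_n}\le\delta_na_n/4+C'\delta_n^{3/2}$ for large $n$. Combining these estimates with Lemma 3.2(3) proves (3.4). $\square$

The residuals of inexact proximal steps need not decrease. For monotone data, however, their squares grow at most linearly.

**Lemma 3.4.** Let $0<\lambda_-\le\lambda_+$. Suppose that vectors $x_k,z_k,e_k$ in a Hilbert space and numbers $\lambda_k\in[\lambda_-,\lambda_+]$ satisfy, for $0\le i,k\le J$,
$$x_{k+1}=x_k-\lambda_ke_k,\qquad\|x_{k+1}-z_k\|\le\sigma\|x_k-z_k\|,\qquad\langle e_i-e_k,z_i-z_k\rangle\ge0.$$
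Then
$$\sum_{k=0}^J\|x_k-z_k\|^2\le C_0(J+1)\|x_0-z_0\|^2,$$
where $C_0$ depends only on $\sigma$ and $\lambda_+/\lambda_-$.

*Proof.* By Lemma 2.3, there is a maximal monotone operator $\mathcal M$ with $e_k\in\mathcal Mz_k$ for all $k$. Starting from $q_0=z_0$, define the exact proximal sequence
$$q_{k+1}=q_k-\lambda_kb_k,\qquad b_k\in\mathcal Mq_{k+1},$$
and put $b_{-1}=e_0\in\mathcal Mq_0$. Monotonicity gives $\langle b_{k-1}-b_k,b_k\rangle\ge0$. Hence $\|b_k\|\le\|e_0\|$ for all $k$, as in [3].

Write $r_k=\|x_k-z_k\|$ and $d_k=x_k-q_k$. Expanding the squares around $z_k-q_{k+1}$ gives
$$\begin{aligned}\|d_{k+1}\|^2-\|d_k\|^2&=\|x_{k+1}-z_k\|^2-\|x_k-z_k-\lambda_kb_k\|^2-2\lambda_k\langle e_k-b_k,z_k-q_{k+1}\rangle\\&\le-\nu r_k^2+2\lambda_+\|e_0\|r_k\\&\le-\frac\nu2r_k^2+\frac2\nu\lambda_+^2\|e_0\|^2.\end{aligned}$$
Sum over $0\le k\le J$, and use $\|d_0\|=r_0$ and $\|e_0\|\le2r_0/\lambda_-$. $\square$

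Read backwards, Lemma 3.4 says that the squared residual $j$ steps earlier is at least of order $1/j$ times the present one. Since the harmonic series diverges, this leads to the main estimate.

**Lemma 3.5.** Let $\varphi_n\to0$. Let $g_n$ be numbers lying between two positive constants. Suppose that for each $j\ge1$ there is a sequence $\eta_n\to0$ such that
$$\Big\langle\frac{v_{n+j}}{g_{n+j}}-\frac{v_n}{g_n},\,y_{n+j}-y_n\Big\rangle\ge-\eta_n\|y_{n+j}-y_n\|^2. \tag{3.5}$$
Then for every $\rho>0$ there is an integer $J\ge1$ such that, for all large $n$,
$$\ell_n^2\le\sum_{k=n-J}^n\big(\rho\,\ell_k^2+J\kappa_k^2\big). \tag{3.6}$$

*Proof.* Suppose the conclusion fails for some $\rho$. For every $J$, choose $n_J\ge2J$ violating (3.6), so late that $[n_J-J,n_J]$ contains at most $B$ drops. Put $s_J=\ell_{n_J}>0$. Then
$$\sum_{k=-J}^0\frac{\ell_{n_J+k}^2}{s_J^2}\le\frac1\rho,\qquad\sum_{k=-J}^0\frac{\kappa_{n_J+k}^2}{s_J^2}\le\frac1J. \tag{3.7}$$

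Pass to a diagonal subsequence along which, for each $k\le0$, the ratio $\ell_{n_J+k}/s_J$ converges to some $r_k$ and $\chi_{n_J+k}$ is eventually constant. By (3.7) and Lemma 3.2(4),
$$r_0=1,\qquad\sum_{k\le0}r_k^2\le1/\rho,\qquad r_{k+1}\le Cr_k\quad(k<0).$$
In particular, every $r_k$ is positive. At most $B$ of the limiting values of $\chi_{n_J+k}$ equal $1$. So there is $k_0\le0$ such that the limiting value is $0$ for all $k\le k_0$.

Fix $i\le k_0$ and consider, for $i\le k\le k_0$, the vectors
$$\frac{w_{n_J+k}-y_{n_J}}{s_J},\qquad\frac{y_{n_J+k}-y_{n_J}}{s_J},\qquad\frac{u_{n_J+k+1}-y_{n_J}}{s_J},\qquad\frac{v_{n_J+k}}{g_{n_J+k}\,s_J}.$$
They are bounded in $J$, by (3.7) and Lemma 3.2. For each $J$, map their span by a linear isometry into $\mathbb R^{4(k_0-i+1)}$. Along a further subsequence, the images converge to vectors $x_k,z_k,x_k',e_k$ respectively, and $\zeta_{n_J+k}g_{n_J+k}\to\lambda_k$. The numbers $\lambda_k$ lie in a compact subinterval of $(0,\infty)$ that does not depend on $i$.

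By the second inequality in (3.7), $x_k'=x_{k+1}$ for $k<k_0$. Put $x_{k_0+1}=x_{k_0}'$. The definition of $v_n$, Lemma 3.2(2) and (3.5) show that these limits satisfy the three hypotheses of Lemma 3.4. Since $\|x_k-z_k\|=r_k$, we obtain
$$r_i^2\ge\frac{r_{k_0}^2}{C_0(k_0-i+1)}\qquad\text{for every } i\le k_0.$$
This contradicts $\sum r_i^2<\infty$. $\square$

Call a solution $p$ *regular* if at least one of the following holds.

- **(R1)** $\langle\mathcal Tp,z-p\rangle>0$ for some $z\in\mathcal A$.
- **(R2)** $\mathcal T$ is continuously Fréchet differentiable and pseudomonotone on an open ball centred at $p$.

If $\mathcal A$ has nonempty interior, (R1) simply says that $\mathcal Tp\neq0$. The second part of the next lemma is suggested by the fact that the derivative of a pseudomonotone map at $x$ is positive semidefinite on $(\mathcal Tx)^\perp$; see [7].

**Lemma 3.6.** Let $\mathcal A$ be compact and $\varphi_n\to0$. Then $\operatorname{dist}(u_n,\Phi)\to0$. If every solution is regular, then (3.5) holds with $g_n=1$.

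*Proof.* **Boundedness.** Since $y_n\in\mathcal E_n$, we have $\|u_{n+1}-y_n\|\le\ell_n+\bar\zeta\|\mathcal Ty_n\|$. The sets $\mathcal A$ and $\mathcal T(\mathcal A)$ are bounded, and $\|w_n\|\le\|u_n\|+\epsilon_n$. With Lemma 3.2(2), this gives a constant $C_1$ such that $\|u_{n+1}\|\le\|u_n\|+C_1$ for all $n$, and $\|u_{n+1}\|\le\sigma\|u_n\|+C_1$ when $n$ is not a drop. By Lemma 3.1,
$$\|u_{n+B+1}\|\le\sigma\|u_n\|+(B+1)C_1$$
for large $n$. Hence $\{u_n\}$ and $\{\ell_n\}$ are bounded, and $\kappa_n\to0$.

**Distance to $\Phi$.** Sum Lemma 3.2(3), with $p=\omega^*$, over $n-J\le k<n$. By Lemma 3.1, for each $J$ and all large $n$,
$$\sum_{k=n-J}^{n-1}\ell_k^2\le C_2,$$
where $C_2$ does not depend on $J$. So some $m\in[n-J,n)$ satisfies $\ell_m^2\le C_2/J$.

Let $\eta>0$. By compactness and Lemma 2.4, a point $y$ is within $\eta/2$ of $\Phi$ whenever $\mathcal F(y)$ contains a sufficiently small vector. Since $\|v_m\|\le C\ell_m$, we can fix $J$ so large that $\operatorname{dist}(w_m,\Phi)\le\eta$. Parts (3) and (4) of Lemma 3.2 give
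$$\operatorname{dist}(w_{k+1},\Phi)\le(1+KC^2)^{\chi_k/2}\operatorname{dist}(w_k,\Phi)+\kappa_{k+1}.$$
Iterating from $m$ to $n$, we get $\limsup\operatorname{dist}(w_n,\Phi)\le(1+KC^2)^{B/2}\eta$. As $\eta$ is arbitrary, $\operatorname{dist}(u_n,\Phi)$, $\ell_n$ and $v_n$ all tend to zero. So does $y_{n+1}-y_n$.

**Inequality (3.5).** Suppose it fails for some $j$. Write $y=y_n$, $y'=y_{n+j}$, $h=y'-y$, $c=\langle\mathcal Ty,h\rangle$ and $c'=\langle\mathcal Ty',h\rangle$. Since $N_{\mathcal A}$ is monotone, there are $\eta>0$ and a subsequence along which
$$c'-c<-\eta\|h\|^2. \tag{3.8}$$
We may assume that $y$ and $y'$ converge to some $p\in\Phi$. By (2.1), $c\ge\langle v_n,h\rangle$ and $c'\le\langle v_{n+j},h\rangle$. Also $|c-c'|\le L\|h\|^2$. Thus both $c$ and $c'$ are $o(\|h\|)$.

Suppose that $p$ satisfies (R1) with a point $z$. If $c>0$, then $c'\ge0$ by (T2). Interchanging $y$ and $y'$ replaces $(c,c')$ by $(-c',-c)$, so we may assume $c\le0$. Put
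$$t=\frac{-c}{\langle\mathcal Ty,z-y'\rangle},\qquad y''=y'+t(z-y').$$
For large $n$ we have $t\ge0$ and $y''\in\mathcal A$, and moreover $\|y''-y'\|=o(\|h\|)$. Since $\langle\mathcal Ty,y''-y\rangle=0$, (T2) gives $\langle\mathcal Ty''-\mathcal Ty,y''-y\rangle\ge0$. By (T3), $c'-c\ge-o(\|h\|^2)$, which contradicts (3.8).

Suppose that $p$ satisfies (R2), and put $e=h/\|h\|$. Then $\langle\mathcal Tp,e\rangle\to0$. By (3.8) and the continuity of the derivative, $\langle\mathcal T'(p)e,e\rangle\le-\eta/2$ for large $n$. Fix $s>0$, smaller than the radius in (R2), such that
$$\|\mathcal T(p+x)-\mathcal Tp-\mathcal T'(p)x\|\le\eta s/4\qquad\text{whenever }\|x\|=s.$$
For large $n$ we get $\langle\mathcal T(p-se),e\rangle>0>\langle\mathcal T(p+se),e\rangle$. This contradicts pseudomonotonicity on the ball. $\square$

**Theorem 3.7.** Assume (T1)–(T3). The sequence $\{u_n\}$ of Algorithm 1 converges strongly to $\omega^*=P_\Phi(0)$ in each of the following cases.

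**(a)** (T4) holds, and
$$\sup_{m\le n}\sum_{k=m}^n(\varphi_k-\eta\delta_k)<\infty\qquad\text{for every }\eta>0. \tag{3.9}$$
Condition (3.9) holds, in particular, if $\varphi_n$ is the sum of a summable sequence and a sequence that is $o(\delta_n)$.

**(b)** (T5) holds and $\varphi_n\to0$.

**(c)** $\mathcal A$ is compact, $\varphi_n\to0$, and either $\Phi$ is a singleton or every solution is regular.

In each case, if $\sum\varphi_n=\infty$ and $L_*>0$ is a Lipschitz constant of $\mathcal T$ on some neighbourhood of $\omega^*$, then $\zeta_n\ge\min\{\bar\zeta,\mu/L_*\}$ for all large $n$.

*Proof.* Lemma 3.3 applies in all three cases.

**Case (a).** By (3.2) and (3.9),
$$\sup_{m\le n}\Big(D(m,n)-\eta\sum_{k=m}^{n-1}\delta_k\Big)<\infty\qquad\text{for every }\eta>0. \tag{3.10}$$
Put $\Lambda=1+8KC^2$. By (3.10), there is $Q$ such that
$$D(m,n)\log\Lambda\le Q+\frac1{16}\sum_{k=m}^{n-1}\delta_k\qquad(m\le n).$$

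Fix $\tau>0$ and put $b_n=\max\{a_n,\tau\}$. Choose $n_0$ so that, for $n\ge n_0$, (3.4) holds, $\beta_n\le\tau/8$, and $\epsilon_n+\delta_n\|\omega^*\|\le\sqrt\tau$. For such $n$ we have $\ell_n\le C\|w_n-\omega^*\|\le2C\sqrt{b_n}$. Hence
$$a_{n+1}\le\Big(1-\frac{\delta_n}8+4KC^2\chi_n\Big)b_n\le\Lambda^{\chi_n}e^{-\delta_n/8}b_n.$$

Given $n>n_0$, let $m$ be the last index in $[n_0,n)$ with $a_m\le\tau$, or let $m=n_0$ if there is none. Then $b_k=a_k$ for $m<k<n$. Iterating from $m$ gives
$$a_n\le e^Q\max\Big\{\tau,\ a_{n_0}\exp\Big(-\frac1{16}\sum_{k=n_0}^{n-1}\delta_k\Big)\Big\}.$$
Thus $\limsup a_n\le e^Q\tau$. Since $Q$ does not depend on $\tau$, we conclude that $a_n\to0$.

**Cases (b) and (c).** If $\mathcal A$ is compact and $\Phi$ is a singleton, Lemma 3.6 gives the result. In the rest of case (c), that lemma gives (3.5). In case (b), $v_n/g(y_n)\in(\mathcal S+N_{\mathcal A})(y_n)$, so (3.5) holds with $g_n=g(y_n)$ and $\eta_n=0$.

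Take $J$ from Lemma 3.5 with $\rho=\nu/(4KB)$. Choose $m\ge J$ so large that:

- (3.4), (3.6) and $\delta_n^{-1/2}\ge2KBJ$ hold for $n\ge m$;
- every block of $J+1$ consecutive indices in $[m-J,\infty)$ contains at most $B$ drops;
- the product of the factors $1-\delta_k/4$ over each such block is at least $1/2$.

Fix $N>m$ and put $\pi_k=\prod_{i=k+1}^{N-1}(1-\delta_i/4)$. If $m\le n<N$ and $n-J\le k\le n$, then $\pi_n\le2\pi_k$. Each $k$ lies in the window $[n-J,n]$ of at most $B$ drops $n\ge m$. Therefore (3.6) gives
$$K\sum_{n=m}^{N-1}\pi_n\chi_n\ell_n^2\le2KB\sum_{k=m-J}^{N-1}\pi_k\big(\rho\ell_k^2+J\kappa_k^2\big)\le\pi_{m-1}E_m+\sum_{k=m}^{N-1}\pi_k\Big(\frac\nu2\ell_k^2+\frac{\kappa_k^2}{\sqrt{\delta_k}}\Big),$$
where $E_m=2KB\sum_{k=m-J}^{m-1}(\rho\ell_k^2+J\kappa_k^2)$ does not depend on $N$.

Now iterate (3.4) from $m$ to $N$. Its negative terms cancel the last sum above, and we obtain
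$$a_N\le\pi_{m-1}(a_m+E_m)+\sum_{n=m}^{N-1}\pi_n\delta_n\beta_n\le\pi_{m-1}(a_m+E_m)+4\sup_{n\ge m}\beta_n.$$
Since $\sum\delta_n=\infty$, we have $\pi_{m-1}\to0$ as $N\to\infty$. Letting $N\to\infty$ and then $m\to\infty$ proves that $a_N\to0$.

**The step sizes.** In every case $w_n\to\omega^*$, and $y_n\to\omega^*$ by Lemma 3.2(4). By (3.3), $\zeta_{n+1}\ge\min\{\zeta_n+\varphi_n,\bar\zeta,\mu/L_*\}$ for large $n$. If $\sum\varphi_n=\infty$, the step size therefore reaches $\min\{\bar\zeta,\mu/L_*\}$ and never falls below it again. $\square$

By case (a), any prescribed sequence $\varphi_n\to0$ can be used under (T1)–(T4), provided the anchor weights are matched to it. One choice is $\delta_n=\min\{\frac12,\sqrt{\varphi_n}+\frac1{n+2}\}$. Arbitrarily large increments are also possible if growth is suspended after each drop.

**Corollary 3.8.** Assume (T1)–(T4), and let $H_n\to\infty$. Suppose that $\varphi_n=0$ whenever there is a drop $t<n$ with $\sum_{k=t}^{n-1}\delta_k<H_t$, and that $\varphi_n\ge0$ is arbitrary otherwise. Then the sequence $\{u_n\}$ of Algorithm 1 converges strongly to $P_\Phi(0)$.

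*Proof.* The proof of case (a) uses (3.9) only through (3.10), which is clear if there are finitely many drops. Otherwise, list the drops as $t_1<t_2<\cdots$.

If $\sum_{k=t_i}^{t_{i+B}-1}\delta_k<H_{t_i}$, the step size does not increase at any index in $[t_i,t_{i+B}]$. Then (3.2) gives $\theta(B+1)\le\bar\zeta$, which is false. So, given $\eta>0$, these sums are at least $B/\eta$ for all $i$ from some $i_0$ on. Hence $D(m,n)\le i_0+B+\eta\sum_{k=m}^{n-1}\delta_k$, which is (3.10). $\square$

## 4 Illustrations

The three examples below are exact constructions with $\mathcal E=\mathbb R$ and $\alpha_n=0$. In this space (T4) follows from (T3).

In the first two examples, the parameters $\mu,\zeta_0,\bar\zeta,\{\delta_n\},\{\varphi_n\}$ are prescribed in advance and $\mathcal A=\mathbb R$. Thus
$$w_n=(1-\delta_n)u_n,\qquad y_n=w_n-\zeta_n\mathcal Tw_n,\qquad u_{n+1}=w_n-\zeta_n\mathcal Ty_n.$$
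We put $\gamma=\inf_n(1-\delta_n)\in(0,1)$.

**Example 4.1.** *If $\liminf\varphi_n/\delta_n>0$, there is a Lipschitz pseudomonotone $\mathcal T$ with $\Phi=\{0\}$ for which the iterates starting from $u_0=1$ are unbounded.*

We construct an odd function $\mathcal T$ that is positive on $(0,\infty)$. Any such function is pseudomonotone. Put
$$b=\gamma/4,\qquad a=\gamma b/8,\qquad M=2/a,\qquad\lambda=\min\{\mu,a\}/\bar\zeta.$$

The construction proceeds in stages. Suppose a stage starts at time $m$ with $|u_m|=X$. By oddness we may take $u_m=X>0$. Let $m'>m$ be the first index with $\prod_{k=m}^{m'-1}(1-\delta_k)\le\frac12$. This product is at least $2b$, and $\sum_{k=m}^{m'-1}\delta_k\ge\frac12$. Define
$$f(x)=\tau+\lambda(bX-x)_+,\qquad\tau=\frac{aX}{2\bar\zeta(m'-m)}.$$
Then $f$ is nonincreasing, and $0<\bar\zeta f\le aX$ on $[0,\infty)$.

Run the algorithm from time $m$ with $f$ in place of $\mathcal T$. By (3.3), $\xi_k\ge\bar\zeta$, so $\zeta_{k+1}=\min\{\zeta_k+\varphi_k,\bar\zeta\}$. As long as $w_k>bX/2$,
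$$w_k>y_k\ge u_{k+1}\ge w_k-aX>0.$$
Since $\sum\delta_k=\infty$, there is a first $n\ge m$ with $w_n\le bX/2$. For $m\le k<m'$, induction gives
$$w_k\ge y_k=u_{k+1}\ge X\prod_{i=m}^k(1-\delta_i)-(k+1-m)\bar\zeta\tau\ge bX.$$
Hence $n\ge m'$. It follows that $w_n\ge\gamma(b/2-a)X\ge2aX$ and $y_n\ge aX$.

Moreover, $\zeta_n\ge\min\{\bar\zeta,\sum_{k=m}^{m'-1}\varphi_k\}$. By the hypothesis on $\varphi_k/\delta_k$, these terminal step sizes $\zeta_n$ are bounded below, over all stages, by some $\zeta_*>0$. Therefore
$$w_n-y_n\ge\zeta_*\lambda bX/2. \tag{4.1}$$

Set $\mathcal T=f$ on $[w_n,X]$, set $\mathcal Ty_n=(w_n+MX)/\zeta_n$, and let $\mathcal T$ be affine on $[y_n,w_n]$. All earlier evaluation points of the stage lie in $[w_n,X]$, so the run up to $y_n$ is unchanged. Now $u_{n+1}=-MX$, and the next stage starts at time $n+1$.

The present stage defines $\mathcal T$ on a subinterval of $[aX,X]$, and the next one on a subinterval of $[2X,MX]$. Put $\mathcal T0=0$, interpolate affinely across the gaps, and extend oddly. The values assigned in a stage are positive and at most a fixed multiple of $X$. Together with (4.1), this bounds all slopes. Hence $\mathcal T$ is Lipschitz, while $|u_n|$ takes each of the values $M^j$.

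**Example 4.2.** *If $\liminf\varphi_n>0$, there is a Lipschitz monotone $\mathcal T$ with $\Phi=\{0\}$ for which Algorithm 1 has an unbounded run.*

Here $u_{n+1}-y_n=\zeta_n(\mathcal Tw_n-\mathcal Ty_n)$. So $\xi_n\ge\mu\zeta_n/2$, and hence $\zeta_{n+1}\ge\mu\zeta_n/2$, for all $n$. We shall arrange that $\xi_n=\infty$ for even $n$. Since $\liminf\varphi_n>0$, it then follows that $\zeta_n\ge\zeta_*>0$, where $\zeta_*$ depends only on the prescribed parameters.

Let $M>1$ and $X_j=M^j$, and choose $u_0$ so that $w_0=1$. Suppose that $w_{2j}=X_j$. Define
$$\mathcal T=t_j:=\frac{3X_j}{4\zeta_{2j}}\qquad\text{on }[\gamma X_j/4,X_j].$$
Then $y_{2j}=u_{2j+1}=X_j/4$, $\xi_{2j}=\infty$ and $\zeta_{2j+1}\ge\zeta_{2j}$. The point $w_{2j+1}$ lies in $[\gamma X_j/4,X_j/4]$. Hence $y_{2j+1}=-Y_j$, where $X_j/2\le Y_j\le(\bar\zeta/\zeta_*)X_j$. Define $\mathcal T(-Y_j)=-s_j$, where
$$s_j=\frac1{\zeta_{2j+1}}\Big(\frac{MX_j}{1-\delta_{2j+2}}-w_{2j+1}\Big).$$
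This gives $w_{2j+2}=X_{j+1}$.

The ratios $t_j/X_j$, $Y_j/X_j$ and $s_j/(MX_j)$ lie between positive constants independent of $j$ and $M$. Fix $M$ so large that $\gamma X_{j+1}/4\ge2X_j$ and each of $t_j,Y_j,s_j$ at least doubles when $j$ increases by one. Affine interpolation, with $\mathcal T0=0$, gives a nondecreasing Lipschitz function that vanishes only at $0$. The run is unbounded because $w_{2j}=M^j$.

**Example 4.3.** *Suppose the cap is removed from (3.1). For any $\mu$ and $\zeta_0$, there are admissible weights $\delta_n$, increments $\varphi_n=o(\delta_n)$, and a problem satisfying (T1)–(T4) with $\mathcal A=[0,1]$ and $\Phi=\{1\}$, for which the iterates starting from $u_0=1$ are unbounded.* Thus the cap cannot be omitted in case (a) or (c) of Theorem 3.7.

For $j\ge1$ put $e_j=8^{-j}$, $Z_j=(2j+\zeta_0)/e_j$ and $f_j=2e_j/Z_j$. Let $f=f_j$ on $[1-4e_j,1-2e_j]$ and $f(1-e_j)=e_j$, with affine interpolation in between. Let $f=f_1$ on $(-\infty,\frac12]$ and $f=0$ on $[1,\infty)$. Then $\mathcal T=-f$ is $2$-Lipschitz and pseudomonotone on $\mathcal A$, and $\Phi=\{1\}$.

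Stage $j$ starts with $u_n=1$ and $0<\zeta_n\le Z_j$. Choose $\delta_n$ so that $w_n=1-2e_j-\zeta_nf_j$, and put $\varphi_n=\min\{\delta_n/j,\,Z_j-\zeta_n\}$. Then
$$\zeta_nf_j\le\delta_n\le4e_j,\qquad y_n=u_{n+1}=1-2e_j,\qquad\zeta_{n+1}=\zeta_n+\varphi_n.$$
Repeat this choice. After finitely many iterations, the step size equals $Z_j$ and the weights used in the stage sum to at least $1$.

End the stage with two iterations in which $\varphi_n=0$. In the first, choose $\delta_n$ so that $w_n=1-3e_j$. Then $y_n=1-e_j$, $\mathcal E_n=\mathbb R$, and
$$u_{n+1}=1-3e_j+Z_je_j\ge2j.$$
In the second, take $\delta_n=e_j$. Then $w_n>1$, $y_n=1$, $\mathcal E_n=(-\infty,1]$ and $u_{n+1}=1$. The step size is positive and at most $Z_j$, so stage $j+1$ can start.

Throughout stage $j$ we have $\delta_n\le4e_j$ and $\varphi_n\le\delta_n/j$. Hence the parameters have the required properties, and the run is unbounded.

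Theorem 3.7 and Examples 4.1 and 4.2 give exact thresholds whenever the relevant limit exists.

**Corollary 4.4.** Let the parameters in Step 0 and the sequence $\{\varphi_n\}$ be prescribed in advance, with the starting points left free.

1. Suppose that $\varphi_n/\delta_n$ has a limit in $[0,\infty]$. Every run of Algorithm 1, on every problem satisfying (T1)–(T4), converges strongly to $P_\Phi(0)$ if and only if this limit is $0$.
2. Suppose that $\varphi_n$ has a limit in $[0,\infty]$. Every run of Algorithm 1, on every solvable monotone Lipschitz problem, converges strongly to $P_\Phi(0)$ if and only if this limit is $0$.

For instance, let $\delta_n=(n+2)^{-r}$ with $0<r\le1$, and let $\varphi_n=(n+2)^{-s}$. The theorem of [19] requires $s>1$. With the cap, the exact range is $s>r$ under (T1)–(T4), and $s>0$ for monotone problems.

We have not determined whether (3.9) is necessary for irregular sequences, or whether regularity can be omitted in case (c).

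## References

[1] H.H. Bauschke and P.L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, Springer, New York, 2011.

[2] R.I. Boţ and E. Chenchene, *Extra-gradient method with flexible anchoring: strong convergence and fast residual decay*, arXiv:2410.14369.

[3] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329–345.

[4] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[5] Z. Chu, H. Liu and Y. Huang, *Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities*, arXiv:2610.14839.

[6] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[7] S. Karamardian, S. Schaible and J.-P. Crouzeix, *Characterizations of generalized monotone maps*, J. Optim. Theory Appl. **76** (1993), 399–413.

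[8] E.N. Khobotov, *Modification of the extragradient method for solving variational inequalities and certain optimization problems*, USSR Comput. Math. Math. Phys. **27** (1987), 120–127.

[9] G.M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekonom. i Mat. Metody **12** (1976), 747–756.

[10] R. Kraikaew and S. Saejung, *Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces*, J. Optim. Theory Appl. **163** (2014), 399–412.

[11] H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl. **77** (2020), 491–508.

[12] Y. Malitsky, *Golden ratio algorithms for variational inequalities*, Math. Program. **184** (2020), 383–410.

[13] H. Ou, A. Themelis and P. Latafat, *An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity*, arXiv:2609.15936.

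[14] Y. Shehu, *A parameter-free adaptive reflected gradient method for monotone variational inequalities*, arXiv:2609.18355.

[15] L. Shen and F. Kılınç-Karzan, *Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities*, arXiv:2604.07662.

[16] M.V. Solodov and B.F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. **7** (1999), 323–345.

[17] W. Takahashi, *Nonlinear functional analysis*, Yokohama Publishers, Yokohama, 2000.

[18] B. Tan and X. Qin, *Self adaptive viscosity-type inertial extragradient algorithms for solving variational inequalities with applications*, Math. Model. Anal. **27** (2022), 41–58.

[19] N. Wairojjana, K. Muangchoo and N. Pakkaranang, *A strongly convergent extragradient method with non-monotone self adaptive step size rule for solving pseudomonotone variational inequalities in a real Hilbert space*, Int. J. Nonlinear Anal. Appl. **13** (2022), no. 2, 2651–2668.

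[20] J. Yang, H. Liu and Z. Liu, *Modified subgradient extragradient algorithms for solving monotone variational inequalities*, Optimization **67** (2018), 2247–2258.
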